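# Age-of-Information for Computation-Intensive Messages on Task Graphs: Packet Replacement without Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computation-intensive message is often processed by a graph of tasks, each of which needs the results of all its predecessors for the same packet. Keeping the newest packet in every buffer can then fail, because parallel branches keep different packets. We study a replacement policy that gives each packet a lifetime determined by its sequence number. The policy is *oblivious*: it uses no feedback, and knows only an arbitrary lower bound on the expected critical path length $L$.

We consider any acyclic graph with one server per task, independent new-better-than-used service times, a source that samples at will, and a $B$-packet buffer on every edge. Suppose the expected duration of the longest single task is $o(L)$. We prove that the minimum average age with unlimited buffers is $(1+o(1))L$, and that the policy achieves at most $(1+\frac{1}{2B\ln 2}+o(1))L$. For $B=1$, no oblivious policy has a better worst case. As $B\to\infty$, the best worst-case excess over $L$ among oblivious policies is asymptotic to $L/(4B\ln^2 2)$. With full information it is $L/(2B)$ for every $B$.

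## I. Introduction

Age-of-information is the time elapsed since the generation of the freshest delivered update [2]. Gong, Kuang, Chen and Ma [1] computed its average for messages that are transmitted and then processed by one edge server. Their server keeps only the newest waiting packet, which requires no coordination and no knowledge of the service rates. They asked about better generation policies and about multiple edge servers. Multiple servers raise a difficulty particular to computing. A relay can forward a packet from any input, but a task that combines partial results needs the *same* packet on *all* inputs. Perception frameworks therefore control the flow by back-pressure or by a loop from the output to the input [3]. We ask how well replacement can do without such coordination.

Packet management and update generation for one server were studied in [4], [5], and systems with two processing steps in [6], [7]. In [8], a message is divided among parallel workers by a master that admits one update at a time. The average age on a line of preemptive exponential servers was found in [9]. The closest general guarantee is due to Bedewy, Sun and Shroff [10, Theorem 2]. It holds for new-better-than-used (NBU) service times and arbitrary arrivals, in networks where each node has one incoming link. There, non-preemptive newest-first service exceeds the optimal age by at most twice the mean path delay. That result does not cover joins, and Section IV shows that a single join can make newest-first replacement arbitrarily bad.

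We treat arbitrary acyclic fork-join graphs [11] with independent NBU service times and sampling at will. Theorem 1 bounds the age of an oblivious, non-preemptive policy in terms of the buffer size, the expected critical path and the expected longest task. The bound does not otherwise depend on the graph. When the longest task is short relative to the critical path, it determines the minimum age to first order. In that regime we also prove a worst-case lower bound for oblivious policies, which is matched for $B=1$ and asymptotically as $B\to\infty$.

The policy combines several known ideas: packet deadlines [12], the interleaving of time scales in universal restart schedules [13], and doubling with a random offset [14]. For large buffers it uses the logarithmic sequence of de Bruijn and Erdős [15]. Related nested point sets occur in online checkpointing [16]. Lemma 3 plays for general graphs the role that the estimates of Glynn and Whitt [17] play for a line.

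## II. System Model

A *system* is a finite directed acyclic graph with a source and a last task $z$, in which every task lies on a path from the source to $z$. A task is a transmission or a computation, and has its own server. Every edge has a buffer for $B$ packets. When the source generates a packet, or a task finishes one, a copy enters each outgoing buffer. A task can start a packet only when all its incoming buffers hold that packet, and starting removes these copies. A packet is *delivered* when $z$ finishes it. The system of [1] is a path with two tasks.

Service times are independent, and are not known in advance. Those of task $v$ are distributed as a positive variable $S_v$ with finite mean. Its tail $\bar F_v(x)=\Pr(S_v>x)$ is NBU:
$$\bar F_v(a+x)\le \bar F_v(a)\bar F_v(x),\qquad a,x\ge0 .$$
Examples are constant, exponential, shifted exponential and Erlang times. For independent $S_v$, put
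$$M=\max_{\text{paths }P}\sum_{v\in P}S_v,\qquad L=E[M],\qquad \sigma=E\big[\max_v S_v\big]\le L .$$
We choose the time unit so that $L\ge1$. Any lower bound on $L$, however crude, can serve as this unit.

Let $U(t)$ be the largest generation time delivered by time $t$, or $0$ if there is none. The age and the average age are
$$\Delta(t)=t-U(t),\qquad \bar\Delta=\limsup_{T\to\infty}\frac1T\,E\int_0^T\Delta(t)\,dt .$$

A *general policy* knows the system and its whole history. It may generate packets at any time, discard them, leave servers idle, and interrupt, resume or restart services. It takes finitely many actions in any bounded interval. Let $\bar\Delta^*$ be the infimum of $\bar\Delta$ over general policies with unlimited buffers.

A policy is *oblivious* if the following two conditions hold.

- The generation times depend only on a random seed shared by all nodes.
- The actions of a task and of its incoming buffers depend only on the seed and on the structure, service distributions and history of that task and its ancestors.

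For a policy $\pi$ defined on all systems, its worst-case ratio on fine-grained systems is
$$r(\pi)=\lim_{\epsilon\downarrow0}\ \sup\{\bar\Delta/L:\ \text{systems with }\sigma\le\epsilon L\}.$$

We now define *lifetime replacement*. It is specified by an integer base $q\ge2$ and a table $h(1),\dots,h(q-1)$. The source draws $\xi$ uniformly from $[0,1]$ once, sets $\delta=q^{-\xi}/B$, and generates packets at times $\delta,2\delta,\dots$. We identify a packet with its generation time. If $n=q^in'$ and $q\nmid n'$, packet $n\delta$ has the *lifetime*
$$\ell(n\delta)=\delta\,q^i\,h(n'\bmod q).$$
All nodes apply three rules.

1. Packet $g$ expires at time $g+\ell(g)$, and its stored copies are deleted. A service in progress runs to its end, but its output is discarded.
2. If an arrival brings a buffer to $B+1$ packets, one with the smallest total lifetime $\ell$ is removed. This may be the arrival itself.
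3. A free server immediately starts the oldest packet for which it has all inputs.

Simultaneous events are handled in the order expiry, arrival, removal, start. We use two tables.

- The *binary table* has $q=2$ and $h(1)=B$. The successive lifetimes are $B\delta$ times $1,2,1,4,1,2,1,8,\dots$.
- The *logarithmic table*, for $B\ge2$, has $q=B$. For $1\le k<B$, let
$$A_k=\{\lfloor B\cdot\operatorname{frac}(\log_2m)\rfloor:\ m=1,\dots,2k-1\},$$
and let $A_B=\{0,\dots,B-1\}$. Set $h(d)=B\lfloor B/k(d)\rfloor$, where $k(d)=\min\{k:d\in A_k\}$.

*Remark 1:* Lifetime replacement is oblivious and non-preemptive. By induction over the graph, every task receives packets on each input, and serves them, in generation order.

*Remark 2:* The constants denoted by $C$ or hidden in $O(\cdot)$ are absolute. We write
$$\Lambda=\ln(eBL/\sigma),\qquad \eta=\sqrt{BL\sigma\Lambda^3}+B\sigma\Lambda^3 .$$
For fixed $B$, we have $\eta/L\to0$ as $\sigma/L\to0$.

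## III. Calculation of Average Age

We first show that $L$ is a lower bound for every policy. We then bound the delay and the loss probability under lifetime replacement. Finally we derive the limits imposed by $B$-packet buffers.

### A. The Critical Path

**Lemma 1.** *Every general policy has $\bar\Delta\ge L$.*

*Proof.* Fix $s>0$, and call a packet new if it is generated at or after $s$. Let $a_v$ and $c_v$ be the first times at which task $v$ starts and finishes a new packet. Then $a_v\ge s$, and $a_v\ge c_u$ for each predecessor task $u$.

Let $x_1(t),x_2(t),\dots$ be the amounts of service given by time $t$ to the attempts of $v$ on new packets. Condition on all randomness except the requirements of these attempts. The schedule up to the first success is then deterministic, and the probability of no success by time $t$ is $\prod_i\bar F_v(x_i(t))$.

We may therefore draw an independent uniform variable $W_v$, and let the attempt in progress succeed when this product first becomes at most $W_v$. The remaining requirements are then drawn from their conditional distributions. Making this substitution at one task after another preserves the law of the system.

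By the NBU property, the product is at least $\bar F_v(t-a_v)$. Hence
$$c_v\ge a_v+\inf\{x:\bar F_v(x)\le W_v\}.$$
These infima are independent copies of the $S_v$, so $c_z-s$ is stochastically at least $M$. Taking $s=t-x$ gives $\Pr(\Delta(t)>x)\ge\Pr(M>x)$ for $x<t$. Thus $E[\Delta(t)]\ge E[\min(M,t)]\to L$. ∎

We also need the tail bounds
$$\Pr(M>x)\le e^{1-x/L},\qquad \Pr\big(\max_vS_v>x\big)\le e^{1-x/\sigma}.\tag{1}$$
To prove the first, run one packet through an empty system. Given the history up to any fixed time, the remaining requirements are independent and stochastically at most the $S_v$. Hence $M$ is NBU. It follows that $G(x)=E[(M-x)^+]$ satisfies $G(x)\le L\Pr(M>x)=-LG'(x)$ almost everywhere, so $G(x)\le Le^{-x/L}$. For $x\ge L$, use $L\Pr(M>x)\le G(x-L)$. For $x<L$ the bound is trivial. The second bound follows in the same way, with all tasks started at time zero.

### B. Spacing of Long-Lived Packets

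Let $N(x)=\{g:\ell(g)\ge x\}$. When $N(x)$ is periodic, let $Q(x)$ be the sum of its squared gaps over one period, divided by the period. The time-average wait for the next member of $N(x)$ is $Q(x)/2$.

**Lemma 2.** *Both tables have the following properties, of which the first three hold for every $\delta>0$.*

- *(P1) A half-open interval of length $x$ contains at most $B$ members of $N(x)$.*
- *(P2) For $x>B\delta$, the set $N(x)$ is periodic, and each time $s>0$ is followed by a member within time $2x$.*
- *(P3) Lifetimes take at most $B$ distinct values in $[x,2x)$, and likewise in $(x,2x]$.*
- *(P4) For $y>1$, averaging over $\xi$ gives $E[Q(y)]/2\le\gamma y$, where*
$$\gamma=\frac1{2B\ln2}\ \ \text{(binary)},\qquad \gamma=\frac{1+8/\ln B}{4B\ln^22}\ \ \text{(logarithmic)}.$$

*Proof.* Measure time in units of $\delta$. Both tables have $B\le h(d)<qB$, $q\le2B$ and $q-1\le B$. Each digit $d$ contributes at most one value to an interval in (P3), which proves (P3). For $q^iB<x\le q^{i+1}B$, the set $N(x)$ has period $q^{i+1}<2x$ and contains all positive multiples of that period. This proves (P2). For $x\le B$, (P1) is immediate.

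For $x>B$ we have $N(qx)=qN(x)$. It therefore suffices to check (P1) on $(B,qB]$. Also, $Q(x)/x$ is unchanged when $x$ is multiplied by $q$. Since $\log_q(y/\delta)$ is uniform on an interval of length one, (P4) reduces to
$$\frac1{2\ln q}\int_B^{qB}\frac{Q(x)}{x^2}\,dx\le\gamma .\tag{2}$$

For the binary table and $x\in(B,2B]$, the set $N(x)$ consists of the even integers. Thus (P1) holds, $Q(x)=2$, and (2) is an equality.

For the logarithmic table, let $x\in(B(j-1),Bj]$ with $2\le j\le B$, and put $k=\lfloor B/j\rfloor$. Then $N(x)$ consists of the integers whose residue modulo $B$ lies in $A_k$. Doubling $m$ preserves $\operatorname{frac}(\log_2m)$, so the values $k\le m<2k$ already generate $A_k$. An interval as in (P1) therefore contains at most $jk\le B$ members.

Before rounding, the cyclic gaps of $A_k$ are $B\log_2(1+1/m)$ for $k\le m<2k$. Rounding increases each by at most one. The inequality $\ln^2(1+1/m)\le1/(m(m+1))$ then gives
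$$Q(x)\le \frac{B}{2k\ln^22}+3 .$$
Since $B/k\le j(1+2j/B)$, the left side of (2) is at most
$$\frac1{2B\ln B}\sum_{j=2}^B\frac1{j(j-1)}\left(\frac{j(1+2j/B)}{2\ln^22}+3\right)\le\frac1{2B\ln B}\left(\frac{\ln B+5}{2\ln^22}+3\right)\le\gamma .\qquad∎$$

### C. Passage Time of Several Packets

Packets that follow each other through the graph can delay each other at any task. The next lemma bounds this effect without a union bound over tasks or paths.

Let $w_{j,v}$, $1\le j\le J$, be independent, with $w_{j,v}$ distributed as $\min(S_v,b)$. A *staircase* is a sequence of pairs $(j,v)$ in which each step either follows an edge with the row $j$ fixed, or increases $j$ with $v$ fixed. Let $Z$ be the largest total weight of a staircase.

**Lemma 3.** *For $b,u>0$,*
$$\Pr(Z>L+u+2Jb)\le\Big(\frac{L+u}{b}+2\Big)^{J}\exp\Big(-\frac{u^2}{b(2L+u)}\Big).$$

*Proof.* Given thresholds $0=\theta_1\le\theta_2\le\dots\le\theta_J\le\infty$, send one virtual packet through the empty graph at time zero. Its ready and completion times at task $v$ are
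$$r_v=\max_{v'\to v}c_{v'},\qquad c_v=r_v+w_{j(r_v),v},\qquad j(r)=\max\{j:\theta_j\le r\},$$
with $c=0$ at the source. We use two facts.

*(i) For fixed thresholds, $\Pr(c_z>L+u)\le\exp(-u^2/(b(2L+u)))$.* In a topological order, the row used at $v$ is determined by the weights of earlier tasks. The selected weights are therefore independent copies of the $\min(S_v,b)$, and $c_z$ is their longest path length $f$. Let $f_v\le f$ be the longest path length after the weight of $v$ is set to zero. Only tasks on a fixed longest path can have $f_v<f$, and for them $f-f_v$ is at most the weight of $v$. Hence $\sum_v(f-f_v)^2\le bf$.

For any nonnegative function $f$ of independent variables satisfying this inequality, with $f_v\le f$ not depending on the $v$-th variable, Maurer's inequality [18] (see also [19, Theorem 1]) states that
$$\Pr(f\ge Ef+u)\le \exp\big(-u^2/(2bEf+bu)\big).$$
Here $Ef\le L$, which gives (i).

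*(ii) If two threshold vectors select the same row for all $r<a$, they give the same value of $\min(c_v,a)$ for every $v$.* This follows by induction. Either the two ready times agree and are below $a$, or both are at least $a$.

Now take a staircase of weight $Z$. Since weights are nonnegative, we may assume that it visits every row. Let $v_j$ be its last task in row $j$, and let $P_j$ be its weight up to and including $(j,v_j)$. We choose the thresholds one at a time as multiples of $b$, keeping the later ones infinite, so that after the $j$-th choice
$$c_{v_j}\ge\max\{\theta_j,\ P_j-2b(j-1)\}.\tag{3}$$
This holds for $j=1$. Given (3), set $\theta_{j+1}=b\lfloor c_{v_j}/b\rfloor\ge\theta_j$. By (ii), $c_{v_j}\ge\theta_{j+1}$ still holds after the change. All later tasks of the staircase then use row $j+1$, so
$$c_{v_{j+1}}\ge\theta_{j+1}+\big(P_{j+1}-P_j-w_{j+1,v_j}\big).$$
The bracket is nonnegative. The rounding and the omitted weight each cost at most $b$, so (3) holds for $j+1$.

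If $Z>L+u+2Jb$, the final thresholds give $c_z>L+u$. By (ii), this remains true when all thresholds above $L+u$ are made infinite. There are at most $((L+u)/b+2)^J$ resulting vectors. Apply (i) to each. ∎

### D. Distribution of the Clearing Time $Y_s$

In this and the next two subsections, $\delta$ is fixed and lifetime replacement is used. Let $\Phi_s$ be the larger of $s$ and the last time at which a server works on a packet $g\le s$. It is nondecreasing in $s$. Define
$$Y_s=\Phi_s-s,\qquad \psi(x)=\sup_s\Pr(Y_s\ge x),$$
$$p=e^{-4\Lambda},\qquad R=2L\big((B+1)\ln4+4\Lambda\big)=O(B\Lambda L).$$

**Lemma 4.** *For all $x\ge0$,*
$$\psi(x)\le4^{B+1}e^{-x/(2L)}=p\,e^{-(x-R)/(2L)}.\tag{4}$$
*Moreover, there is a number $y$, depending only on $B,L,\sigma$, such that $L<y\le L+C\eta$ and $\psi(y)\le3p$.*

*Proof.* Condition on all service times of the tasks before $v$ in a topological order. The inputs of $v$ are then fixed. By the NBU property, the residual service time at $v$ at any fixed instant is stochastically at most $S_v$.

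Put $\phi=s$ at the source. Recursively, let $r_v=\max_{v'\to v}\phi_{v'}$, and let $\phi_v$ be the larger of $r_v$ and the last time $v$ works on a packet $g\le s$. No such packet reaches $v$ after $r_v$. So $\phi_v-r_v$ is at most one residual service plus $B$ further services. Under the above conditioning, it is dominated by a sum of $B+1$ independent copies of $S_v$.

Coupling task by task shows that $Y_s\le\phi_z-s$ is dominated by a sum of $B+1$ independent copies of $M$. By (1), $E[e^{M/(2L)}]\le2\sqrt e<4$. Markov's inequality gives (4).

For the second claim, let $\mathcal F$ be the deterministic set of packets in $(s-R,s]$ that have not expired at time $s+\sigma$. Those with $s+\sigma-g\in[2^i\sigma,2^{i+1}\sigma)$ belong to $N(2^i\sigma)$, so (P1) allows at most $B$ of them. Thus
$$|\mathcal F|\le J:=B\lceil\log_2(1+R/\sigma)\rceil=O(B\Lambda).$$
Set
$$b=\sigma\big(1+4\Lambda+\ln(J+1)\big)=O(\sigma\Lambda),\qquad u=C_1\big(\sqrt{bJ\Lambda L}+bJ\Lambda\big).$$
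For $C_1\ge2$, we have $u^2/(b(2L+u))\ge C_1J\Lambda/2$. The logarithm of the prefactor in Lemma 3 is at most $J(\ln C_1+O(\Lambda))$. A large absolute $C_1$ therefore makes the bound of Lemma 3 at most $p$.

Draw in advance a service time for every pair of a packet and a task. Form $Z$ from the service times of the packets in $\mathcal F$, in generation order and truncated at $b$. Add independent rows if $|\mathcal F|<J$. Consider three events.

- $Y_{s-R}\ge R$. This has probability at most $p$ by (4).
- Some residual service at time $s+\sigma$, or some service time of a packet in $\mathcal F$, exceeds $b$. By the first paragraph, the residuals are jointly dominated by independent $S_v$. So (1) bounds the probability by $(J+1)e^{1-b/\sigma}=p$.
- $Z>L+u+2Jb$. This has probability at most $p$.

Suppose none of them occurs, and let $t_1=s+\sigma+b$. Any service of a packet $g\le s$ that ends after $t_1$ began after $s+\sigma$, and its packet is in $\mathcal F$. If it began after $t_1$, it began either when a predecessor finished the same packet or when its own server finished an older packet.

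If $\Phi_s>t_1$, trace these causes back from the service ending at $\Phi_s$, until reaching a service that began by $t_1$. The services traced form a staircase. In all cases, therefore, $\Phi_s\le t_1+Z$. As $\sigma\le b$,
$$Y_s<y:=L+u+(2J+3)b=L+O(\eta).\qquad∎$$

### E. Probability of Packet Loss

A packet that is never delivered is *lost* at the first time it expires or one of its copies is removed by rule 2. Its other copies may stay in buffers and cause further losses. The next lemma controls these cascades.

**Lemma 5.** *For every packet $g$,*
$$\Pr(g\text{ is lost})\le3B^3\sum_{j\ge0}\psi(2^j\ell(g)).$$

*Proof.* First observe that
$$\Phi_m\ge t\quad\text{if packet } m\le t\text{ is neither delivered nor lost before }t.\tag{5}$$
Indeed, at any time in $[m,t)$, consider the first task in topological order that has not finished $m$. It is serving $m$, or it holds all inputs for $m$. In the latter case it is serving an older packet, by Remark 1.

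Let $g$ be lost at time $t$, and put $x=\ell(g)$. If it is lost by expiry, (5) gives $Y_g\ge x$.

Otherwise some buffer holds $B+1$ members of $N(x)$ at time $t$. By (P1), the oldest of them, $g'$, satisfies $g'\le t-x$. Neither $g$ nor $g'$ has expired, so
$$g'\le t-x<g,\qquad \ell(g')>x,\qquad g-g'<\ell(g').\tag{6}$$
Packet $g'$ is undelivered, since it is still in a buffer. If it was not lost before $t$, let $m$ be the last member of $N(x)$ with $m\le t-x$. Then $\Phi_m\ge\Phi_{g'}\ge t$ by (5), so $Y_m\ge x$. By (P1), $m$ is one of the $B$ members of $N(x)$ preceding $g$. If instead $g'$ was lost before $t$, repeat the argument with $g'$.

The repetition ends at some packet $g^*\le g$ with lifetime $x^*\ge\ell(g)$. By (6) and (P3), $g-g^*<2Bx^*$. So $[g^*,g]$ contains at most $2B^2$ members of $N(x^*)$. Consequently, one of the last $3B^2$ members $m$ of $N(x^*)\cap[0,g]$ has $Y_m\ge x^*$. Take a union bound over these members and over the possible values of $x^*$, using (P3). ∎

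### F. Age under Lifetime Replacement

**Lemma 6.** *With $y$ as in Lemma 4 and any fixed $\delta<y/B$,*
$$\bar\Delta\le L+Q(y)/2+C\eta .$$

*Proof.* Let $D_s$ be the time from $s$ until the first delivery of a packet $g\ge s$. Then $\Delta(t)=\int_0^t\mathbf 1\{s+D_s>t\}\,ds$, so
$$\int_0^T\Delta(t)\,dt\le\int_0^TD_s\,ds.\tag{7}$$
For $x\ge y$, let $g_x(s)$ be the first member of $N(x)$ at or after $s$. If that packet is delivered and $Y_{g_x(s)}<x$, then $D_s\le g_x(s)-s+x$. Lemma 5 gives
$$\Pr\big(D_s>g_x(s)-s+x\big)\le4B^3\sum_{j\ge0}\psi(2^jx).$$
By (P2), $g_x(s)-s+x\le3x$. Integrating the tail of $D_s$ with $x=y,2y,4y,\dots$, we get
$$E[D_s]-(g_y(s)-s)-y\le48B^3y\sum_{j\ge0}2^j\psi(2^jy)\le48B^3\Big(y\psi(y)+2\int_y^\infty\psi(x)\,dx\Big).$$
By Lemma 4, the last integral is at most $3pR+2pL$. Since $p\le B^{-4}\sigma/L$, the right side is $O(\sigma y/L+\sigma\Lambda)=O(\eta)$. The time average of $g_y(s)-s$ is $Q(y)/2$, so (7) completes the proof. ∎

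### G. Limits of $B$-Packet Buffers

**Lemma 7.** *Every policy with $B$-packet buffers has $r(\pi)\ge1+\frac1{2B}$. An oblivious one has*
$$r(\pi)\ge1+\frac1{4B\ln^22},\qquad\text{and}\qquad r(\pi)\ge1+\frac1{2\ln2}\ \text{ if }B=1 .$$

*Proof.* Define a system $G_n$ in which every service takes one time unit. For each $d=1,\dots,n$, a task $v_d$ has two inputs: a direct edge from the source, and a separate chain of $d$ tasks from the source. All the $v_d$ feed $z$. Thus $L=n+2$ and $\sigma=1$.

Let $\mathcal N_n$ be the set of generation times of the packets started by all of $v_1,\dots,v_n$. Such a packet occupies the direct buffer of $v_n$ for at least $n$ time units after its generation. Hence a half-open interval of length $n$ contains at most $B$ members of $\mathcal N_n$.

Only members of $\mathcal N_n$ are delivered, each with delay at least $n$. If $V_n'$ is the sum of the squared gaps into which $\mathcal N_n$ divides $[0,T]$, it follows that
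$$\int_0^{T+n}\Delta(t)\,dt\ge nT+V_n'/2.\tag{8}$$
There are at most $BT/n+B+1$ gaps. The Cauchy–Schwarz inequality gives $\bar\Delta\ge n+n/(2B)$, which proves the first claim.

Now let $\pi$ be oblivious with $r(\pi)<1+c$. Then $\bar\Delta\le(1+c)n$ on $G_n$ for all $n\ge n_0$. Run all the systems with the same seed. Task $v_d$ behaves identically in every $G_n$ with $n\ge d$, so
$$\mathcal N_{n+1}\subseteq\mathcal N_n .$$

Fix $n_1>n_0$. Divide $[-n_1,T+n_1]$ at the points of $\mathcal N_n\cap[0,T]$. Let $K_n$ be the number of gaps. Let $V_n=\sum a^2$ and $H_n=\sum a\ln a$, where $a$ runs over the gap lengths. We have $\sqrt{V_n}\le\sqrt{V_n'}+2n_1$. With (8), this gives, for $n_0\le n\le n_1$,
$$\limsup_{T\to\infty}E[V_n]/T\le2cn,\qquad K_n\le BT/n+B+1.\tag{9}$$

Pass from $\mathcal N_n$ to $\mathcal N_{n+1}$ by deleting one point at a time. Merging gaps $a,a'$ lowers $K$ by one and raises $V$ by $2aa'$. It raises $H$ by $(a+a')\mathsf H(a/(a+a'))$, where $\mathsf H$ is the binary entropy in nats. We claim that
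$$H_{n+1}-H_n\le\ln2\,\Big(\alpha\,\frac{V_{n+1}-V_n}{n}+\beta\,n(K_n-K_{n+1})\Big)\tag{10}$$
in each of two cases.

- *Any $B$, with $\alpha>0$ and $\beta=1/(2\alpha)$.* Use the standard bound $\mathsf H(x)\le2\ln2\sqrt{x(1-x)}$ (see [20]), followed by $2\sqrt{aa'}\le2\alpha aa'/n+n/(2\alpha)$.
- *$B=1$, with $\alpha=1$ and $\beta=0$.* All gaps are at least $n$, so $a+a'\le2aa'/n$. Use $\mathsf H\le\ln2$.

Summing (10) by parts and dropping negative terms yields
$$\frac{H_{n_1}-H_{n_0}}{\ln 2}\le\alpha\Big(\frac{V_{n_1}}{n_1-1}+\sum_{n_0<n<n_1}\frac{V_n}{n(n-1)}\Big)+\beta\Big(n_0K_{n_0}+\sum_{n_0<n<n_1}K_n\Big).$$
Moreover $H_{n_0}\le V_{n_0}$. By convexity, $H_{n_1}\ge T'\ln(T'/K_{n_1})$ with $T'=T+2n_1$. Take expectations, divide by $T$, and let $T\to\infty$. By (9),
$$\ln n_1\le\ln2\,(2c\alpha+B\beta)\ln n_1+\kappa,$$
where $\kappa$ does not depend on $n_1$. Therefore $(2c\alpha+B\beta)\ln2\ge1$.

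In the first case, $\alpha=\sqrt{B/(4c)}$ gives $c\ge1/(4B\ln^22)$. The second case gives $c\ge1/(2\ln2)$. ∎

### H. Average Age-of-Information

Put $\gamma_1=1/(2\ln2)$, and for $B\ge2$ put
$$\gamma_B=\min\Big\{\frac1{2B\ln2},\ \frac{1+8/\ln B}{4B\ln^22}\Big\}.$$
Lifetime replacement uses the table that attains this minimum.

**Theorem 1.** *Consider acyclic task graphs with independent NBU service times and $L\ge1$, as in Section II.*

*(a) On every such system, lifetime replacement with $B$-packet buffers satisfies*
$$L\le\bar\Delta^*\le\bar\Delta\le(1+\gamma_B)L+C\Big(\sqrt{BL\sigma\Lambda^3}+B\sigma\Lambda^3\Big).$$

*(b) On every such system, $\bar\Delta^*\le L+CL^{2/3}\sigma^{1/3}\ln^{3/2}(eL/\sigma)$. In particular, $r(\pi)$ is unchanged if $\bar\Delta/L$ is replaced by $\bar\Delta/\bar\Delta^*$ in its definition.*

*(c) Let $1+c_B$ be the infimum of $r(\pi)$ over oblivious policies with $B$-packet buffers. Then $\frac1{4B\ln^22}\le c_B\le\gamma_B$, and*
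$$c_1=\frac1{2\ln2},\qquad\lim_{B\to\infty}Bc_B=\frac1{4\ln^22}.$$

*(d) The infimum of $r(\pi)$ over general policies with $B$-packet buffers is $1+\frac1{2B}$.*

*Proof.* The lower bound in (a) is Lemma 1. For the upper bound, note that $B\delta\le1<y$ and that $y$ does not depend on $\delta$. Average Lemma 6 over $\xi$ and apply (P4). The average commutes with the limit in $T$, because $0\le g_y(s)-s\le2y$ and the other bounds in that proof are uniform. Finally, $\gamma_By\le\gamma_BL+C\eta$.

For (b), take $B=\lceil(L/\sigma)^{1/3}\rceil$ in (a). Part (c) follows from (a) and Lemma 7.

For (d), a policy that knows $L$ and $\sigma$ can use the binary table with $\delta=y/(2B)$. Then $Q(y)=y/B$, and Lemma 6 matches the first bound of Lemma 7. ∎

## IV. Numerical Comparison

We first evaluate newest-first replacement in the presence of a join. As in [1], let a zero-wait source use an exponential channel of rate $\lambda$. Let the channel feed $k$ parallel exponential servers of rate $\mu$, each keeping only the newest waiting packet. A further exponential task of rate $\mu$ combines their results, and may have unlimited buffers. With $\rho=\lambda/\mu$,
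$$\bar\Delta\ge\frac1{2\lambda(k+1)}\prod_{j=1}^k\Big(1+\frac\rho j\Big).\tag{11}$$

To prove (11), let each server finish its current service at the next ring of an independent Poisson clock of rate $\mu$. It can compute packet $i\ge2$ only if its clock rings between the arrivals of packets $i-1$ and $i+1$. Let $f(\lambda)=\prod_{j\le k}j\mu/(j\mu+\lambda)$ be the Laplace transform of the time until all $k$ clocks have rung. All of them ring within two interarrival times with probability
$$p_k=f(\lambda)-\lambda f'(\lambda)\le(k+1)f(\lambda).$$
The number $K$ of deliveries by time $T$ thus has mean at most $1+p_k\lambda T$. Since $\int_0^T\Delta(t)\,dt\ge T^2/(2(K+1))$, Jensen's inequality gives (11).

For $k=8$ and $\mu=1$, the bound exceeds $243$ at $\rho=10$ and $8600$ at $\rho=20$, while $L<4$ in both cases. For every $k\ge2$, the age tends to infinity with the channel rate. This reverses the behavior found in [1] for one server. Appending tasks after the join leaves (11) valid, so the ratio to $L$ is unbounded on fine-grained systems too. In contrast, since $\sigma\le L$, Theorem 1(a) gives $\bar\Delta\le CL$ for one-packet lifetime replacement on every system.

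The table below evaluates the bounds on the worst-case ratio $r(\pi)$, to three decimals.

| $B$ | Best general policy | Lower bound, oblivious policies | Upper bound, lifetime replacement |
|---|---|---|---|
| 1 | 1.500 | 1.721 | 1.721 |
| 2 | 1.250 | 1.260 | 1.361 |
| 4 | 1.125 | 1.130 | 1.180 |
| 16 | 1.031 | 1.033 | 1.045 |

The last column uses the binary table. Our bound for the logarithmic table is better only for very large $B$. Its purpose is to identify the limit of $Bc_B$.

## V. Conclusion and Future Work

For fine-grained task graphs with independent NBU service times and sampling at will, the minimum average age is asymptotically the expected critical path length. Packet replacement comes within a factor $1+O(1/B)$ of it without feedback or preemption, provided that all buffers rank packets by the same nested lifetimes. The resulting policy has the best worst-case ratio among oblivious policies for one-packet buffers, and the best leading constant for large buffers.

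We have not determined $c_B$ for individual $B\ge2$, nor optimized the error term or its constant. Multiple users, tasks that share a server, limits on the sampling rate and heavy-tailed service times remain to be studied.
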